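# Higher Order TV Diffusion Can Outlast TV Regularization by an Unbounded Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare total variation (TV) regularization of order $m$ with the corresponding diffusion equation for one-dimensional signals with $n$ samples. For $m=1$ the two methods are known to coincide. We prove that for every $m\ge2$ their scale parameters are not even comparable. The largest possible ratio between the time and the regularization parameter needed to flatten a signal to a polynomial lies between $c_m\log n$ and $C_mn^{m/2}$. For $m=2$, we find a fixed finitely supported signal whose ratio has the exact order $n^{(3-\sqrt5)/2}$. Also for $m=2$, we determine the continuous uniform limits of twice summed diffusion trajectories: every path which vanishes at both ends of the interval and obeys the tube condition occurs.

## 1 Introduction

Let $f\in\mathbb R^n$ be a signal and let $D:\mathbb R^n\to\mathbb R^{n-m}$ be the $m$-th forward difference. *TV regularization* of order $m$ replaces $f$ by the minimizer of

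$$\tfrac12\|u-f\|_2^2+\lambda\|Du\|_1, \tag{1}$$

while *TV diffusion* of order $m$ lets it evolve by

$$u'(t)=-D^Tz(t),\qquad z(t)\in\operatorname{Sign}(Du(t)),\qquad u(0)=f. \tag{2}$$

Here Sign acts componentwise and $\operatorname{Sign}0=[-1,1]$.

For $m=1$, both methods give the same result at $t=\lambda$, see [12,14]. Steidl, Didas and Neumann [13] described (1) for all orders by a contact problem in a tube. They found experimentally that diffusion stopped at $t=\lambda$ gives very similar results for $m=2,3$, although it is then only an approximation.

We ask whether this similarity survives, at least up to constants, when the number of samples grows. Both methods end at the least squares polynomial of degree less than $m$. Let $\Lambda(f)$ be the first parameter and $T(f)$ the first time at which this happens. *Is $T(f)\le C_m\Lambda(f)$ with a constant independent of $n$?*

Equivalence of the two methods is known when $DD^T$ is diagonally dominant [3], and more generally when the flow moves along nonlinear eigenvectors [2]. It can fail on graphs [9]. The general theory [2] bounds the extinction time from below by a dual norm, which is our $\Lambda(f)$, and from above by a multiple of the Hilbert space norm. For $m=2$, the slope of $u$ formally obeys the fourth order TV flow. Its moving facets were studied in [5,7,8], and Giga and Kohn [6] bounded its extinction time by combining a negative Sobolev norm with the Hilbert space norm. We are not aware of earlier work that decides the question above for any $m\ge2$.

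We will see that the answer is negative for all $m\ge2$. The worst ratio $T/\Lambda$ grows at least like $\log n$ (Theorem 1), and for $m=2$ at least like $n^{0.38}$ (Theorem 2). For $m=2$, diffusion can even build a prescribed signal from data which regularization removes completely (Theorem 3).

Section 2 contains the tube formulation of (2) and an upper bound. In Section 3 we show that discrete solutions follow continuous approximate solutions. Sections 4, 5 and 6 prove the three theorems, and Section 7 lists what remains open.

## 2 Tube characterization of diffusion with higher order derivatives

Problem (2) has a unique Lipschitz solution [1]. Let $N:=n-m\ge1$, $h:=1/(N+1)$, and let $P$ be the orthogonal projector onto polynomials of degree less than $m$. Since $Pu(t)=Pf$, there is a unique $F(t)\in\mathbb R^N$ with $u(t)-Pf=D^TF(t)$. Explicitly,

$$F(j)=(-1)^m\sum_{i=1}^j\binom{j-i+m-1}{m-1}(u-Pf)(i). \tag{3}$$

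Up to sign, this is the discrete antiderivative of [13], applied to $u-Pf$. Equation (2) becomes $F'=-z$ and implies the *tube condition*

$$\|F(t)-F(t')\|_\infty\le|t-t'|. \tag{4}$$

The minimizer of (1) equals $Pf$ exactly if $f-Pf\in\lambda D^T[-1,1]^N$. Hence $\Lambda(f)=\|F(0)\|_\infty$, and (4) gives $T(f)\ge\Lambda(f)$. We set

$$R_m(n):=\sup\{T(f)/\Lambda(f):\ f\in\mathbb R^n,\ f\ne Pf\},$$

so that $R_1(n)=1$. We also use the scaled energy norm $\|G\|_*:=h^{1/2-m}\|D^TG\|_2$ on $\mathbb R^N$. By (3) and the Cauchy–Schwarz inequality,

$$|G(j)|\le(jh)^{m-1/2}\|G\|_*\le\|G\|_*. \tag{5}$$

The next argument adapts the idea of [6] to our setting.

**Proposition 1 (Upper Bound).** *We have $R_m(n)\le2(2n)^{m/2}$. Moreover, for all $t\ge0$,*

$$T(f)\le t+n^{m-1/2}\|u(t)-Pf\|_2. \tag{6}$$

*Proof.* Let $E:=\|D^TF\|_2$. Then $EE'=-\|Du\|_1$ and $E^2=\langle F,Du\rangle\le\|F\|_\infty\|Du\|_1$. Thus $E'\le-E/\|F\|_\infty$ before extinction. With (5) this gives (6). With $\|F(t)\|_\infty\le\Lambda+t$ it gives $E(t)\le E(0)\Lambda/(\Lambda+t)$. Since $E(0)\le2^m\sqrt n\,\Lambda$, we obtain $T\le t+(2n)^m\Lambda^2/t$. Choose $t=(2n)^{m/2}\Lambda$. □

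## 3 Comparison of discrete and continuous diffusion

From now on $m\ge2$. For a function $V$ on $[0,1]$ we write $SV:=(V(jh))_{j=1}^N$. Functions in $H_0^m(0,1)$ are extended by zero. For such $V$ and $v:=(-1)^mV^{(m)}$,

$$D^TSV(i)=h^m\int v\,b_i\,\mathrm dx, \tag{7}$$

where $b_i$ is the B-spline with knots $(i-m)h,\dots,ih$ and integral one. Since $\sum_i b_i\le1/h$, Jensen's inequality yields

$$\|SV\|_*\le\|V^{(m)}\|_{L_2}. \tag{8}$$

We call $(V,\zeta)$ a *test pair* with constant $M$ on a time interval $I=[t_0,t_0+\tau]$ if the following holds.

- $V$, $V_t$ and $\zeta$ are continuous on $[0,1]\times I$ and belong to $H_0^m(0,1)$ for each $t$, and $|\zeta|\le1$.
- $v:=(-1)^m\partial_x^mV$ is continuous on $[0,1]$, and $w:=\partial_x^mv$ is a finite measure on $(0,1)$.
- $\|v(t)\|_{BV}$, $|w(t)|(0,1)$ and $\operatorname{Lip}\zeta(t)$ are at most $M$, and $\|v(t)-v(t')\|_{BV}\le M|t-t'|$.

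Here $\|\cdot\|_{BV}$ is the maximum norm plus the variation on $[0,1]$. The *defect* of the pair is

$$\operatorname{def}(V,\zeta):=\int_I\|\partial_x^m(V_t+\zeta)\|_{L_2}\,\mathrm dt+\Big(2\int_I\int_0^1(\mathrm d|w|-\zeta\,\mathrm dw)\,\mathrm dt\Big)^{1/2}.$$

It vanishes if $V_t=-\zeta$ and $\zeta$ is the sign of $w$. The following estimate is of the a posteriori type familiar for gradient flows [11].

**Proposition 2 (Comparison).** *For every solution of (2), every test pair and all $t\in I$,*

$$\|F(t)-SV(t)\|_*\le\|F(t_0)-SV(t_0)\|_*+\operatorname{def}(V,\zeta)+C_m(1+\tau)M\sqrt h.$$

*Proof.* Let $h_1:=1/(n-1)\le h$, $x_i:=(i-1)h_1$ and $U(i):=h^mv(x_i)$. Set $e:=U-D^TSV$. By (7), $|e(i)|$ is at most $h^m$ times the oscillation of $v$ on an interval of length $Ch$ around $x_i$. These intervals have bounded overlap. Hence $\|e\|_2\le Ch^mM$, and in the same way $\|e'\|_2\le Ch^mM$ for almost all $t$.

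Put $Y:=D^TF-U$ and $r:=D^TS(V_t+\zeta)+e'$. Then $Y'=-D^T(z-S\zeta)-r$. Since $\langle Du,z-S\zeta\rangle\ge0$,

$$\tfrac12\big(\|Y\|_2^2\big)'\le\gamma+\|Y\|_2\|r\|_2,\qquad \gamma:=\|DU\|_1-\langle DU,S\zeta\rangle.$$

Therefore

$$\|Y(t)\|_2\le\|Y(t_0)\|_2+\int_I\|r\|_2+\Big(2\int_I\gamma\Big)^{1/2}.$$

We have $DU(j)=h^mh_1^{m-1}\int\tilde b_j\,\mathrm dw$, where the B-splines $\tilde b_j$ have knots $x_j,\dots,x_{j+m}$ and sum at most one. On the support of $\tilde b_j$ we have $|\zeta-\zeta(jh)|\le ChM$. Consequently,

$$\gamma\le h^{2m-1}\Big(\int(\mathrm d|w|-\zeta\,\mathrm dw)+ChM^2\Big).$$

Estimating $r$ by (8) and multiplying by $h^{1/2-m}$ gives the assertion. □

## 4 Unbounded extinction times for all higher orders

We look for a solution of the form $V(x,t)=\Phi(xe^{-t})$. It spreads exponentially without losing height, so it needs a time of order $\log n$ to cross $n$ samples. The difficulty is to find a *bounded* profile. For $m=1$ the natural candidate is $\Phi'(x)=\min(1,1/x)$, which gives an unbounded $\Phi$.

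**Proposition 3 (Bounded Profile).** *For every $m\ge2$ there is a function $\Phi$ on $[0,\infty)$ with the following properties.*

(P1) *Near zero, $\Phi$ is a polynomial of the form $x^m/m!+O(x^{m+1})$.*

(P2) *$|x\Phi'|\le1$, and $w:=(-1)^m\Phi^{(2m)}$ is a measure with $x\Phi'\,w=|w|$.*

(P3) *$|\Phi^{(j)}(x)|\le C(1+x)^{-j}$ for $0\le j\le2m-1$, and $|w|([x,2x])\le Cx^{1-2m}$.*

For $m=2$ one can take, up to a dilation, $\Phi'=3x-2x^2$ on $[0,1]$, continued by parabolas which touch $(-1)^k/x$ at $x=(2+\sqrt3)^k$. For general $m$ we use a sign counting argument in the spirit of Elias [4] and Mallet-Paret and Smith [10].

*Proof.* We approximate $\psi=\Phi'$ by solutions of

$$(-1)^m\psi^{(2m-1)}=x^{p-2m}\psi^p,\qquad \psi(0)=\dots=\psi^{(m-2)}(0)=0,\quad\psi^{(m-1)}(0)=a, \tag{9}$$

where $p>2m$ is odd and $a\in\mathbb R$. Solutions are analytic. We regard $z:=x\psi$ as a function of $y=\log x$. Then the equation reads

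$$Lz=z^p,\qquad L:=(-1)^m\prod_{j=1}^{2m-1}(\partial_y-j).$$

*Step 1: existence and uniform bounds.* The quadratic form

$$Q[\psi]:=\tfrac12\big(\psi^{(m-1)}\big)^2+\sum_{k=1}^{m-1}(-1)^k\psi^{(m-1-k)}\psi^{(m-1+k)}$$

satisfies $Q'=-(-1)^m\psi\psi^{(2m-1)}$. We first solve (9) on $[0,X]$, $X\ge e$, with $\psi(X)=\dots=\psi^{(m-2)}(X)=0$. Then $Q(0)=a^2/2$ and $Q(X)\ge0$, so that

$$\int_0^Xx^{p-2m}\psi^{p+1}\,\mathrm dx\le a^2/2. \tag{10}$$

The same computation bounds $\|\psi^{(2m-1)}\|_{L_1}$ if $a$ and the right-hand side are multiplied by a factor in $[0,1]$. The linear problem with our $2m-1$ Hermite conditions is uniquely solvable. Hence Schaefer's fixed point theorem provides a solution.

Set $q(y):=e^{2my}Q(e^y)$ and $A(y):=\int_y^{y+1}z^{p+1}$ for $y+1\le\log X$. The function $Q$ is nonnegative, and its $y$-derivative is $-e^{-2my}z^{p+1}$. Thus

$$A(y)\le e^{2m}q(y),\qquad q(y+1)\le e^{2m}\int_y^{y+1}q.$$

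Now $q$ is a combination of products $z^{(i)}z^{(j)}$ with $i+j\le2m-2$ and constant coefficients. On $(y,y+1)$, interpolation and the compact embedding of $W^{2m-1,1}$ into $H^{2m-2}$ give

$$\int q\le C\|z\|_{L_2}\|z\|_{H^{2m-2}}\le\|z\|_{L_2}\big(\varepsilon\|Lz\|_{L_1}+C_\varepsilon\|z\|_{L_2}\big)\le2\varepsilon A+C'_\varepsilon.$$

Here we used $\|z\|_{L_2}\le A^{1/(p+1)}$ and $\|Lz\|_{L_1}\le A^{p/(p+1)}$. A small $\varepsilon$ yields $q(y+1)\le q(y)/2+C$. Since $q(y)\to0$ as $y\to-\infty$, we conclude that $q\le2C$. Hence

$$A(y)\le C_m,\qquad\|z\|_{W^{2m-1,1}(y,y+1)}\le C_m, \tag{11}$$

independently of $p$, $X$, $a$ and $y$. By (10) and (11), $\psi$ is also bounded in $W^{2m-1,1}(0,1)$, independently of $p$ and $X$.

Letting $X\to\infty$ along a subsequence, we obtain a solution $\psi_a$ of (9) on $[0,\infty)$ which satisfies (11). It is unique. Indeed, for the difference $d$ of two such solutions, $Q[d]$ vanishes at $0$ and at $\infty$, while $Q[d]'<0$ wherever $x>0$ and $d\ne0$. Thus the convergence holds without passing to a subsequence, and

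$$\psi_0=0,\qquad\psi_{\pm s^m}(x)=\pm s\,\psi_1(sx)\quad(s>0). \tag{12}$$

*Step 2: differences have only simple zeros.* Let $d$ be the difference of solutions with data $a\ne b$, on $[0,X]$ or on $[0,\infty)$. Then $(-1)^md^{(2m-1)}=\kappa d$ with an analytic $\kappa\ge0$, $\kappa\not\equiv0$. Outside a discrete set, let $\nu(x)$ be the number of sign changes in

$$d,\ d',\ \dots,\ d^{(2m-2)},\ (-1)^md.$$

Regard the first $2m-1$ entries as a cycle. The derivative of each has the sign of its successor in this list. By uniqueness for the linear equation, they never vanish simultaneously.

An entry which vanishes at $x_0$ differs in sign from its successor just before $x_0$ and agrees with it just after. A maximal cyclic run of $\mu$ vanishing entries therefore loses $\mu$ sign changes, and at most one is gained in front of the run. So $\nu$ is nonincreasing, and it drops strictly wherever $d=d'=0$.

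On $[0,X]$, the first $m$ entries have equal signs near $0$, so $\nu\le m$. They alternate near $X$, so $\nu\ge m-1$. Comparing the first and last entries shows $\nu\equiv m\pmod 2$. Hence $\nu=m$ throughout. This passes to the limit $d=\psi_a-\psi_b$, which therefore has no multiple zero in $(0,\infty)$.

*Step 3: the oscillations are nested.* Let $z$ belong to $\psi_1$. By (12) and Step 2, the points $\pm(z(y),z'(y))$, $y\in\mathbb R$, are pairwise distinct.

Moreover, $z$ has arbitrarily large zeros. Otherwise $\psi_1^{(2m-1)}$ would eventually have one sign, while the lower derivatives tend to zero by (11). Integration from infinity would show that the derivatives alternate in sign. This gives $\nu=2m-1>m$ for $d=\psi_1$, which is impossible.

Thus $z$, which increases near $y_0:=-\infty$, has turning points $y_1<y_2<\cdots$ tending to infinity. On the $k$-th *sweep* $(y_k,y_{k+1})$, the function $(-1)^kz$ increases through a range $I_k=[-\alpha_k,\alpha_{k+1}]$, where $\alpha_0=0$. Its speed, as a function of its value, is a continuous function $\omega_k\ge0$ on $I_k$ which vanishes at both ends. The graphs of the $\omega_k$ are disjoint. Hence two ranges are either disjoint or one lies in the interior of the other. In the second case the larger range has the larger speed.

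We claim that $\alpha_k$ increases strictly. Suppose that $\alpha_{k+1}>\alpha_k\ge0$ but $\alpha_{k+2}\le\alpha_{k+1}$. Then $I_{k+1}$ starts to the left of $I_k$ and does not contain it in its interior. So it is disjoint from $I_k$ and lies in $(-\infty,0)$. It follows that $I_{k+2}$ starts in the interior of $I_k$ and is contained in it. Then $I_{k+3}$ starts in the interior of $I_{k+1}$, and so on. Thus $z$ has no zero after $y_{k+1}$, a contradiction. Consequently,

$$\alpha_k<\alpha_{k+1},\qquad\omega_k\le\omega_{k+1}\ \text{ on }I_k. \tag{13}$$

*Step 4: the limit $p\to\infty$.* Denote the function of Step 3 by $z_p$. By Step 1, a subsequence of the solutions $\psi_1$ converges to some $\psi$, locally in $C^{2m-3}$ and in $W^{2m-2,1}$ on $[0,\infty)$. Let $z=x\psi$ and $\Phi(x):=\int_0^x\psi$.

The first bound in (11) gives $|z|\le1$. The measure $w$ is the limit of $x^{-2m}z_p^p$. It vanishes near zero and wherever $|z|<1$, and it has the sign of $z$ elsewhere. This proves (P1) and (P2). All of (P3) follows from (11), except for the boundedness of $\Phi$.

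Consider the contact set $\mathcal C:=\{y:|z(y)|=1\}$. On each component of its complement, $z$ is a nonzero polynomial in $x$ without constant term. Since $z$ is bounded, $\mathcal C$ is unbounded above.

The set $\mathcal C$ contains no interval, for there we would have $\psi=\pm1/x$. For even $m$ this gives $w$ the wrong sign. For odd $m$, the derivatives up to order $2m-2$ alternate in sign. At a point where they converge along a subsequence, this gives $\nu\ge2m-2>m$ for large $p$, contrary to Step 2.

Let $c_1:=\min\mathcal C$. By (13), for any $r<1$ and large $p$, all turning points of $z_p$ after $c_1$ satisfy $|z_p|>r$. Hence $z$ is monotone on every component of the complement of $\mathcal C$ after $c_1$. Being a nonconstant polynomial in $x$, it runs strictly from $\mp1$ to $\pm1$ there. As $z$ is Lipschitz in $y$, it follows that $\mathcal C=\{c_1<c_2<\cdots\}$ with $c_k\to\infty$. The direction $\sigma_k=\pm1$ of $z$ on $(c_k,c_{k+1})$ alternates.

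Let $\theta_k(r,r')$ be the length of the part of $(c_k,c_{k+1})$ on which $r<\sigma_kz<r'$. For $-1<r<r'<1$, it is the limit of the passage times $\int_r^{r'}1/\omega_i$ of the corresponding sweeps of $z_p$. By (13), $\theta_k(r,r')$ is nonincreasing in $k$. This extends to $r=-1$ and $r'=1$. Now

$$\int_{c_k}^{c_{k+1}}z\,\mathrm dy=\sigma_k\int_0^1\theta_k(r,1)\,\mathrm dr-\sigma_k\int_0^1\theta_k(-1,-r)\,\mathrm dr.$$

Both terms on the right alternate in sign and are nonincreasing in modulus, so their partial sums are bounded. The lengths $c_{k+1}-c_k$ are nonincreasing as well. Hence $\Phi(x)=\int_{-\infty}^{\log x}z\,\mathrm dy$ is bounded. □

**Theorem 1 (Unbounded Ratio).** *For every $m\ge2$ there is $c_m>0$ such that, for all $n>m$,*

$$c_m\log n\le R_m(n)\le2(2n)^{m/2}.$$

*Proof.* By Proposition 1 and $R_m\ge1$, it suffices to prove the lower bound for large $n$. Fix a smooth $\eta:[0,1]\to[0,1]$ which equals one on $[0,\frac12]$ and vanishes near $1$. Let $s:=(\log n)/(4m)$ and

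$$V(x,t):=\eta(x)\,\Phi(xe^{s-t}),\qquad\zeta:=-V_t,\qquad0\le t\le s/2.$$

By (P1)–(P3), this is a test pair with $M\le Ce^{(2m-1)s}$. Thus $(1+s)M\sqrt h\to0$.

The first term of the defect is zero. By (P2), the measure $\mathrm d|w|-\zeta\,\mathrm dw$ vanishes on $(0,\frac12)$. By (P3), its mass on $[\frac12,1)$ is bounded independently of $s$ and $t$. Hence $\operatorname{def}(V,\zeta)\le C\sqrt s$.

Take $f:=D^TSV(0)$, so that $\Lambda(f)\le\|\Phi\|_\infty$. Fix $x_0>0$ with $\Phi(x_0)>0$, and choose $j=j(n)$ with $jh\,e^{s/2}\to x_0$. Proposition 2 and (5) give

$$|F(j,s/2)-\Phi(jh\,e^{s/2})|\le Ce^{-(m-1/2)s/2}(\sqrt s+1)\to0.$$

So $F(s/2)\ne0$ for large $n$, and $T(f)>s/2$. □

## 5 A power law for second order derivatives

For $m=2$, the antiderivative $F$ can also gain height while it spreads. In the following example this is done by two moving knots next to the boundary.

**Theorem 2 (Power Law).** *Let $m=2$. There is a finitely supported sequence whose restrictions $f_n$ to the first $n$ samples satisfy, as $n\to\infty$,*

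$$\Lambda(f_n)\asymp1,\qquad T(f_n)\asymp n^{(3-\sqrt5)/2}.$$

*In particular, $R_2(n)\ge c\,n^{(3-\sqrt5)/2}$.*

*Proof.* We number the samples by $0,\dots,n-1$ and centre the differences. Then $D^Tz(j)=z(j-1)-2z(j)+z(j+1)$, where $z=0$ at $-1,0,n-1,n$. We construct the solution in the form

$$u(j)=M_a(a-j)_+-M_b(b-j)_++\ell(j), \tag{14}$$

with real knots $a<b$, weights $M_a,M_b>0$ and an affine function $\ell$, all depending on $t$.

*The exact motion.* The knots divide the samples into the blocks $j\le\lfloor a\rfloor$, $\lfloor a\rfloor<j\le\lfloor b\rfloor$ and $j>\lfloor b\rfloor$. On each block $u$ is affine. Set $z=1$ at $\lfloor a\rfloor,\lfloor a\rfloor+1$ and $z=-1$ at $\lfloor b\rfloor,\lfloor b\rfloor+1$. Across the three blocks, $z$ has to change by $\delta=1,-2,1$. On a block $\{i+1,\dots,i+q\}$ we put

$$z(i+k+1)-z(i+k)=\frac{6\delta\,k(q-k)}{q^3-q},\qquad k=0,\dots,q.$$

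These increments have one sign and sum to $\delta$. Hence $z\in\operatorname{Sign}(Du)$. On the block, $-D^Tz$ is the affine function

$$g(x)=\frac{12\delta\,(x-c)}{q^3-q},\qquad c:=i+\frac{q+1}2.$$

Denote these three functions by $g_0,g_1,g_2$. Then (14) solves (2) if its three lines move with velocities $g_0,g_1,g_2$, where the blocks are updated whenever a knot reaches an integer. In particular,

$$\ell'=g_2,\qquad M_aa'=g_0(a)-g_1(a),\qquad M_bb'=g_2(b)-g_1(b). \tag{15}$$

We will see that $a',b'>0$, so that only finitely many updates occur.

*The weights.* Let $\rho:=a/(b-a)$, $\varepsilon:=1/a+b/n$ and $\tau:=1+t$. We work in the region

$$\tfrac14\le\rho\le\tfrac12,\qquad a\ge a_0,\qquad b\le\delta_0n,$$

with a large constant $a_0$ and a small constant $\delta_0$. We start with $a=a_0$, $b=4a_0$ and $\ell=0$. The initial weights are chosen such that $\sum f(j)=0$ and $\sum jf(j)=-1$. Both sums are conserved by (2).

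Summing $g_2$ over all samples and integrating in time, with $b$ increasing, we obtain

$$\sum\ell(j)=O(tb/n^2),\qquad\sum j\,\ell(j)=t\,(1+O(b/n)).$$

Further, $\sum_j(a-j)_+=\frac{a^2}2(1+O(1/a))$ and $\sum_jj(a-j)_+=\frac{a^3}6(1+O(1/a))$, and likewise for $b$. The two conservation laws therefore form a linear system for the weights, with the solution

$$M_a=\frac{6\tau\,(1+O(\varepsilon))}{a^2(b-a)},\qquad M_b=\frac{6\tau\,(1+O(\varepsilon))}{b^2(b-a)}. \tag{16}$$

In particular, the weights are positive, also at $t=0$.

*The knots.* By (15),

$$M_aa'=\frac6{a^2}-\frac{12}{(b-a)^2}+O\Big(\frac\varepsilon{a^2}\Big),\qquad M_bb'=\frac{12}{(b-a)^2}+O\Big(\frac\varepsilon{a^2}\Big).$$

We insert (16) and denote differentiation with respect to $\log\tau$ by a dot. This gives

$$\frac{\dot a}a=\frac1\rho-2\rho+O(\varepsilon),\qquad\frac{\dot b}b=2(1+\rho)+O(\varepsilon),\qquad\dot\rho=(1+\rho)(1-2\rho-4\rho^2)+O(\varepsilon).$$

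For suitable $a_0$ and $\delta_0$, we have $\dot\rho>0$ at $\rho=\frac14$ and $\dot\rho<0$ at $\rho=\frac12$. Moreover, $\dot a\ge a/2$ and $\dot b\ge b$. So the construction continues up to the time $t_1$ at which $b=\delta_0n$, and

$$\int\varepsilon\,\mathrm d\log\tau\le2/a_0+\delta_0.$$

The positive zero of $1-2\rho-4\rho^2$ is $\rho_*=(\sqrt5-1)/4$. The derivative of $|\rho-\rho_*|$ with respect to $\log\tau$ is at most $-|\rho-\rho_*|+C\varepsilon$. Thus $\int|\rho-\rho_*|\,\mathrm d\log\tau$ is bounded, and

$$\log b=2(1+\rho_*)\log\tau+O(1)=\frac{3+\sqrt5}2\log\tau+O(1).$$

Hence $t_1\asymp n^{(3-\sqrt5)/2}$.

At time $t_1$ the knots are still present, so $T(f_n)\ge t_1$. By (15) and (16), $\|u(t_1)\|_\infty=O(t_1/n^2)$, and (6) gives $T(f_n)=O(t_1)$.

Finally, the two prescribed sums imply that the double partial sums of $f_n$ are bounded and that $Pf_n=O(n^{-2})$. By (3), $\Lambda(f_n)$ is bounded. It is also at least $\|Df_n\|_\infty/16$, a positive constant. □

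## 6 Limits of second order diffusion

Since $F$ can grow out of almost nothing, we may ask which shapes it can take. For $m=2$, only (4) restricts the limits.

**Theorem 3 (Characterization of Limits).** *Let $m=2$. Let $H$ be continuous on $[0,1]\times[0,t_*]$ with $H(0,t)=H(1,t)=0$. There exist signals $f_n\in\mathbb R^n$ whose diffusion satisfies*

$$\max_{0\le t\le t_*}\|F_n(t)-SH(t)\|_\infty\to0$$

*if and only if $|H(x,t)-H(x,t')|\le|t-t'|$ for all $x,t,t'$. If this holds and $H(\cdot,t_*)\in H_0^2(0,1)$, we can also achieve $\|F_n(t_*)-SH(t_*)\|_*\to0$.*

For example, take any $G\in H_0^2(0,1)$ with $\|G\|_\infty\le t_*$ and set $H=(t/t_*)G$. We may assume $Pf_n=0$. Then $\Lambda(f_n)\to0$, so regularization with any fixed $\lambda>0$ returns zero for large $n$. Yet by (7), the rescaled diffusion results $h^{-2}u_n(t_*)$ converge in mean square to the prescribed signal $G''$.

The proof uses tiny spreading bumps which fix the sign $z$ at prescribed points. Let $\mathcal S$ be the space of $C^2$ cubic splines in $H_0^2(0,1)$ with finitely many arbitrary knots.

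**Proposition 4 (Prescribed Velocity).** *Let $G\in\mathcal S$, and let the nodes $0<x_1<\dots<x_k<1$ include its knots. For given signs $\sigma_i=\pm1$, let $Z$ be the $C^1$ piecewise cubic function with these nodes and*

$$Z(x_i)=\sigma_i,\qquad Z'(x_i)=0,\qquad Z=Z'=0\ \text{ at }0\text{ and }1.$$

*For all $\tau,\varepsilon>0$ there is a test pair on $[-\tau,0]$ with $V(t)\in\mathcal S$ and*

$$\operatorname{def}(V,\zeta)+\|(V(0)-G)''\|_{L_2}\le\varepsilon,\qquad\|V(t)-G+tZ\|_\infty\le\varepsilon.$$

*Proof.* Let $\Psi$ be the even function supported in $[-3,3]$ with

$$\Psi'(y)=-6y+4y^2\ \text{ on }[0,1],\qquad\Psi'(y)=-\tfrac12(3-y)^2\ \text{ on }[1,3].$$

It is a $C^2$ cubic spline with

$$\Psi^{(4)}=16\delta_0-9(\delta_1+\delta_{-1})+\delta_3+\delta_{-3}.$$

The function $\xi(y):=1+y\Psi'(y)$ is monotone on $[0,1]$ and on $[1,3]$. It takes the values $1,-1,1$ at $|y|=0,1,3$. Thus $|\xi|\le1$, and $\xi$ is the sign of $\Psi^{(4)}$ at all five knots.

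For small $\ell_0>0$ put

$$B:=\ell_0^{7/4},\qquad\ell:=\ell_0e^{t/B},\qquad y_i:=(x-x_i)/\ell.$$

The constants below may depend on $G$, $Z$ and $\tau$, but not on $\ell_0$.

We modify $Z$ near the nodes in two ways. First, $Z$ is a cubic polynomial plus $\sum_i\big(c_i(x-x_i)_+^2+d_i(x-x_i)_+^3\big)$. Fix a $C^2$ cubic spline $\Theta$ with knots among $0,\pm1,\pm3$ which equals $y_+^2$ for $|y|\ge3$. It exists because four shifts of $y^3$ span the cubic polynomials. Replacing $(x-x_i)_+^2$ by $\ell^2\Theta(y_i)$ gives a function $Z_\ell\in\mathcal S$.

Second, let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[-3,3]$ and supported in $[-4,4]$. Set $\tilde Z_\ell:=Z+\sum_i\chi(y_i)(\sigma_i-Z)$. Since $Z$ is monotone between the nodes, $|\tilde Z_\ell|\le1$.

The second derivatives of $Z_\ell-Z$ and $\tilde Z_\ell-Z$ are bounded and supported on a set of measure $O(\ell)$. The same holds for

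$$B\,\partial_tZ_\ell=\sum_ic_i\ell^2(2\Theta-y\Theta')(y_i).$$

Now define

$$V:=G-tZ_\ell+B\sum_i\sigma_i\Psi(y_i),\qquad\zeta:=\tilde Z_\ell+\sum_i\sigma_i\big(\xi(y_i)-1\big).$$

This is a test pair with a finite constant depending on $\ell_0$, and $\zeta=\sigma_i\xi(y_i)$ for $|y_i|\le3$.

All knots of $V$ lie at $y_i\in\{0,\pm1,\pm3\}$. At these points the bumps contribute atoms of modulus at least $B/\ell^3$ to $\partial_x^4V$, while the other terms contribute $O(1/\ell)$. As $B/\ell^2\ge\ell_0^{-1/4}$, the bumps determine the signs. So the second term of the defect vanishes.

Further, $V_t+\zeta=\tilde Z_\ell-Z_\ell-t\,\partial_tZ_\ell$. Hence

$$\operatorname{def}(V,\zeta)\le C\int_{-\tau}^0\ell^{1/2}(1+1/B)\,\mathrm dt\le C\ell_0^{1/2}.$$

Finally, $\|(V(0)-G)''\|_{L_2}\le CB\ell_0^{-3/2}=C\ell_0^{1/4}$ and $\|V(t)-G+tZ\|_\infty\le CB$. It remains to choose $\ell_0$ small. □

*Proof of Theorem 3.* Necessity follows from (4) and continuity. For sufficiency, fix $K\in\mathbb N$ and let $\tau:=t_*/K$ and $\varepsilon:=\tau/K$. Choose $G_K\in\mathcal S$ with $\|G_K-H(t_*)\|_\infty\le\tau$. If $H(t_*)\in H_0^2$, we also require $\|(G_K-H(t_*))''\|_{L_2}\le\tau$.

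We proceed backwards in time. Given $G_k\in\mathcal S$, let $e_k:=G_k-H(k\tau)$. Choose nodes which include the knots of $G_k$ and are so dense that $e_k$ oscillates by less than $\tau$ on each mesh interval. Take $\sigma_i=-\operatorname{sign}e_k(x_i)$, with either sign at a zero. Since $e_k$ vanishes at $0$ and $1$, we have $Z=-\operatorname{sign}e_k$ wherever $|e_k|\ge\tau$.

By the assumption on $H$, for $0\le s\le\tau$ we have

$$|G_k+sZ-H(k\tau-s)|\le\begin{cases}|e_k|&\text{where }|e_k|\ge\tau,\\ 3\tau&\text{elsewhere.}\end{cases}$$

Let $V_k$ be the function from Proposition 4, shifted to the time interval $[(k-1)\tau,k\tau]$. Set $G_{k-1}:=V_k((k-1)\tau)$. By induction, all $V_k$ stay within $3\tau+K\varepsilon=4\tau$ of $H$.

Now take $f_n:=D^TSG_0$. We apply Proposition 2 on each of the $K$ intervals, and (8) to the jumps $V_k(k\tau)-G_k$. The test pairs do not depend on $n$. Therefore

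$$\limsup_{n\to\infty}\ \max_k\ \max_t\|F_n(t)-SV_k(t)\|_*\le K\varepsilon=\tau.$$

The same bound holds for $\|F_n(t_*)-SG_K\|_*$. By (5),

$$\limsup_{n\to\infty}\ \max_t\|F_n(t)-SH(t)\|_\infty\le5\tau.$$

Under the additional assumption, (8) also gives $\limsup_n\|F_n(t_*)-SH(t_*)\|_*\le2\tau$. A diagonal sequence with $K\to\infty$ completes the proof. □

## 7 Conclusions

The extinction time of TV diffusion is bounded by a constant multiple of the corresponding regularization parameter, uniformly in the number of samples, if and only if $m=1$. For $m=2$, the ratio can grow like a power of $n$, and the tube condition is the only restriction on continuous uniform limits with zero boundary values. These results concern the unsmoothed flow (2) and specially constructed signals. They do not contradict the agreement observed for the test signals in [13].

We have not determined the exact order of $R_m(n)$. For $m=2$, Theorem 2 is sharp for its signal, but the worst case is only located between $n^{(3-\sqrt5)/2}$ and $n$. For $m\ge3$, we do not know whether the growth is polynomial or whether Theorem 3 remains true.
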